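# Optimal Sample Sizes for Gaussian Graphical Regression with Independent Covariates and No Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian graphical regression lets the precision matrix of $p$ responses depend linearly on $q$ covariates. Its high dimensional theory assumes that almost all of the $O(p^2q)$ coefficients vanish. We determine what can be learned from $n$ subjects when none need vanish. We assume a known mean, independent bounded covariates with a known law, and precision matrices that are well conditioned at every possible covariate value. Error is measured in normalized Frobenius norm.

When $\log q=O(\sqrt p)$, the population-level matrix and any given covariate effect are consistently estimable once $n\gg p\sqrt{\min(p,q)}$. The subject-level matrices are consistently estimable once $n\gg p\min(p,q)$. Both conditions are necessary for symmetric binary covariates. For $q\ge p$ the two thresholds are $p^{3/2}$ and $p^2$. Between them, a covariate effect has shrinking confidence regions although the regression as a whole cannot be estimated. When symmetric binary covariates change the precision matrix by at most a small fixed fraction, the minimax risk for one coefficient matrix is of order $\min\{1,\ p/n+p^2\min(q,n^{2/3})/n^2\}$, up to a factor $\log(eq)$ in the term $p/n$.

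*Keywords:* covariate-dependent graphs, dense models, minimax rate, positive definiteness, polynomial estimation.

## 1 Introduction

A Gaussian graphical model records the conditional dependence among $p$ responses in a precision matrix. In gene co-expression studies, this matrix varies with a subject's genotype. Zhang and Li (2023) modeled it as $\Omega(u)=B_0+\sum_{h=1}^q u_hB_h$. The objects of interest are the population-level graph $B_0$, the effect $B_h$ of a covariate, and the subject-level graphs $\Omega(u)$. Zhang and Li (2025) introduced a multi-task estimator, and Liu and Yu (2024) and Wang and Gao (2025) studied related parametrizations. Meng, Zhang and Li (2024) supplied debiased estimators and confidence intervals.

In high dimensions, these guarantees rest on sparsity. For example, Meng et al. require the number $s_e$ of nonzero coefficients to satisfy $s_e\log(pq)=o(\sqrt n/\log n)$. This excludes networks that are shaped by many variants with small effects. In a dense model their condition demands $n\gg p^4q^2$, and even node-wise least squares needs about $pq$ subjects. It has not been known which of the three objects can be learned from fewer.

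Two obstacles arise. First, the effects of covariates that are too weak to estimate do not average out. The covariance is a nonlinear function of $\Omega(u)$, so these effects accumulate and distort $B_0$. Second, debiasing starts from a consistent pilot estimator, and in the range that interests us none exists.

Our starting point is that $\Omega(u)$ must be a well conditioned precision matrix for every genotype. This alone limits the total effect of the covariates. For independent bounded covariates with a known law, and a known mean, we obtain the following thresholds for consistency in normalized Frobenius norm. They are sufficient for every such law and necessary for symmetric binary covariates.

| Target | $q\le p$ | $q\ge p$ and $\log q=O(\sqrt p)$ |
|---|---|---|
| $B_0$, or a given $B_h$ | $n\gg p\sqrt q$ | $n\gg p^{3/2}$ |
| the function $\Omega(\cdot)$ | $n\gg pq$ | $n\gg p^2$ |

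To reach $p^{3/2}$, we approximate $B_h$ by a dimension-free polynomial in observable moment matrices, screen the covariates, and estimate the retained monomials without bias. To show that $p^{3/2}$ is needed, we construct dense covariate effects that conceal a change in $B_0$.

Several ideas come from earlier work. Soloff, Guntuboyina and Jordan (2020) showed that a sign constraint on a precision matrix can replace sparsity. Our Lemma 1 uses Gaussian averaging, as in the matrix cube theorem of Ben-Tal and Nemirovski (2002). Unbiased estimation of polynomial terms underlies higher-order influence functions (Robins et al., 2008), and Kong and Valiant (2018) used it in linear models that cannot themselves be estimated. Our lower bound is related to the singular subspace bounds of Cai and Zhang (2018). To our knowledge, neither threshold, nor a consistency theory for dense graphical regression with $n\ll pq$, has appeared before.

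Section 2 sets up the model. Section 3 gives the estimators and the main results, and Section 4 discusses their limits. All proofs are in the supplement that follows.

## 2 The Preamble

We write $[q]=\{1,\dots,q\}$, $[0:q]=\{0,\dots,q\}$ and $a\wedge b=\min(a,b)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Positive constants $c,C$ may change from line to line and never depend on $n,p,q,d$ or $h$. Throughout, $p\ge2$ and $q\ge1$.

### 2.1 Gaussian graphical regression

As in Meng et al. (2024), the mean is known and has been subtracted. We observe $n$ independent copies of $(U,Z)$, where

$$Z\mid U=u\ \sim\ N_p\big(0,\Omega(u)^{-1}\big),\qquad \Omega(u)=\sum_{a=0}^q u_aB_a,\qquad u_0=1,$$

and the $B_a$ are symmetric.

**Assumption 1.** The covariates $U_1,\dots,U_q$ are independent, with mean zero, variance one and $|U_a|\le M$. Their joint law $\nu$, with support $\mathcal U$, is known.

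**Assumption 2.** For a constant $K>1$, we have $K^{-1}I\preceq\Omega(u)\preceq KI$ for all $u\in\mathcal U$.

Assumption 1 covers standardized genotypes at independent loci with known frequencies. It is stronger than the covariate condition of Meng et al. We call the uniform law on $\{-1,1\}^q$ the *binary design*; up to recoding, it is the covariate law in their simulations. Assumption 2 is their eigenvalue condition, imposed at each covariate value. We allow the diagonal of $\Omega(u)$ to vary with $u$.

Assumption 1 is in force throughout. We use three parameter classes.

- $\Theta(K)$ contains all models satisfying Assumption 2.
- $\Theta(K,\kappa)$ adds the condition $(1-\kappa)B_0\preceq\Omega(u)\preceq(1+\kappa)B_0$ on $\mathcal U$.
- $\Theta_d(K)$ is the subclass of $\Theta(K)$ in which each column of $\Omega(\cdot)$ has at most $d$ entries that are not identically zero. Thus $\Theta_p(K)=\Theta(K)$.

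For a matrix-valued function $F$ on $\mathcal U$, put

$$\|F\|_\infty=\sup_{u\in\mathcal U}\|F(u)\|,\qquad \|F\|_{(r)}=\Big(\frac1p\int \operatorname{tr}|F|^r\,d\nu\Big)^{1/r}.$$

The minimax risks over a class $\Theta$ are

$$\mathcal R_h(\Theta)=\inf_{\hat B_h}\sup_{\Theta}\frac1p\,\mathbb E\|\hat B_h-B_h\|_F^2,\qquad \mathcal R_{\rm sub}(\Theta)=\inf_{\hat\Omega}\sup_\Theta\mathbb E\|\hat\Omega-\Omega\|_{(2)}^2 .$$

The zero estimator shows that both are at most $K^2$.

### 2.2 Implicit regularization and observable moments

**Lemma 1.** Let $X(u)=\sum_{a=0}^qu_aX_a$. For all matrices $P,Q$ of compatible sizes,

$$\sum_{a=1}^q\|PX_aQ\|_F\le\frac\pi2\,\|X\|_\infty\|P\|_F\|Q\|_F .$$

In particular, $\sum_{a\ge1}\|B_a\|_F\le\pi Kp/2$, however large $q$ is.

Let $\mathcal PF(u)=\sum_{a=0}^qu_a\,\mathbb E[U_aF(U)]$ be the orthogonal projection onto affine functions. The moments that we can estimate directly are the coefficients of

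$$Y=\mathcal P[\Omega^{-1}]-I,\qquad\text{namely}\qquad Y_a=\mathbb E[U_a(ZZ^\top-I)],\quad a\in[0:q].$$

Say that $F$ has *degree at most $k$* if it is a finite sum of bounded functions, each depending on at most $k$ coordinates. For $|\rho|\le M^{-2}$, define

$$\mathsf N_\rho F(u)=\int F(v)\prod_{a=1}^q(1+\rho u_av_a)\,\nu(dv).$$

This is a Markov operator that preserves $\nu$ and acts independently on the coordinates. The next lemma uses a standard polynomial argument from analysis on the cube; see Eskenazis and Ivanisvili (2020).

**Lemma 2.** For each $k$ there are finitely many pairs $(c_l,\rho_l)$, depending only on $(k,M)$, with $|\rho_l|\le M^{-2}$ and $\sum_l|c_l|\le1+M^2k$, such that $\mathcal PF=\sum_lc_l\mathsf N_{\rho_l}F$ for every $F$ of degree at most $k$.

Consequently, $\|Y\|_\infty\le C(K,M)$ on $\Theta(K)$. If $\|\Omega-I\|_\infty\le1/2$, then $\|Y\|_\infty\le C(M)\|\Omega-I\|_\infty$.

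## 3 Screened Polynomial Estimation for Dense Graphical Regression

Near the identity, inverting the map $\Omega\mapsto Y$ gives

$$B_0=I-Y_0+\sum_{a=0}^qY_a^2+\cdots.$$

Suppose that we keep only the $g$ strongest covariates in the quadratic term. By Lemma 1, the normalized squared bias is $O(p^2/g^2)$. Estimating the retained squares without bias contributes a variance of order $gp^2/n^2$. The two balance at $g=n^{2/3}$, where both equal $p^2/n^{4/3}$. The main task is to show that terms of every higher order obey the same bound.

Let $V^0\sim\nu$. Independently for each coordinate $a\in[q]$, draw $(V_a^1,\dots,V_a^m)$ from a kernel that depends only on $V_a^0$, in such a way that every $V^i$ takes values in $\mathcal U$ and has law $\nu$. Set $V_0^i=1$. A *word of length $m$* is a map of the form

$$T(Y)(u)=\mathbb E\big[Y(V^1)\cdots Y(V^m)\mid V^0=u\big].$$

Its $h$th coefficient is $T_h(Y)=\mathbb E[V_h^0\,Y(V^1)\cdots Y(V^m)]$. The word of length zero is $I$.

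A *word polynomial* is a finite combination $\sum_Tc_TT$, and its *weight* is $\sum_T|c_T|$. A product of words is a word, obtained by making their variables conditionally independent given $V^0$. If $T$ is a word, so is $\mathsf N_\rho T$. A word of length $m$ has degree at most $m$ in $u$. By Lemma 2, word polynomials are therefore closed under $\mathcal P$ as well.

**Proposition 1.**

(a) For every $\varepsilon>0$ there is a word polynomial $\Phi$, with lengths and weight bounded in terms of $(K,M,\varepsilon)$, such that $\|\Phi(Y)-\Omega\|_{(2)}\le\varepsilon$ for all $\Omega\in\Theta(K)$.

(b) There are $t_0=t_0(M)>0$ and word polynomials $\Phi_m$, made of words of length $m$ and with weight at most $t_0^{-m}$, such that $\Omega=I-\sum_{m\ge1}\Phi_m(Y)$ whenever $\Omega\in\Theta(K)$ and $\|Y\|_\infty\le t_0/4$.

Fix $h\in[0:q]$. For a batch of observations, let $\hat Y_a$ be the batch average of $U_a(ZZ^\top-I)$. We estimate $T_h(Y)$ in two steps.

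*Step 1 (screening).* Divide the first half of the sample into $k=2\lceil\log q\rceil+5$ pairs of equal batches. For $a\in[q]$, let $\hat\theta_a$ be the median over the pairs of $\operatorname{tr}(\hat Y_a\hat Y_a')$. Let $S$ consist of $0$, $h$ and the $g$ indices with the largest $\hat\theta_a$, where

$$g=\min\{q,\ \lceil\sqrt{np}\,\rceil,\ \lceil n^{2/3}\rceil\}.$$

*Step 2 (unbiased products).* Divide the second half into $m$ equal batches, with averages $\hat Y^1_a,\dots,\hat Y^m_a$, and set

$$\hat T_h=\sum_{a_1,\dots,a_m\in S}\mathbb E\big[V_h^0V_{a_1}^1\cdots V_{a_m}^m\big]\,\hat Y_{a_1}^1\cdots\hat Y_{a_m}^m. \tag{1}$$

For fixed $m$, this sum has polynomially many terms. Its accuracy is governed by

$$\eta^2=\frac{p\log(eq)}n+\frac{p^2\,(q\wedge n^{2/3})}{n^2}.$$

**Proposition 2.** Let $\Omega\in\Theta(K)$ and $\|Y\|_\infty\le L$, with $L>0$. There are $c,C$, depending only on $(K,L,M)$, such that every word of length $m\ge1$ with $m^2\eta\le c$ satisfies

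$$p^{-1}\,\mathbb E\|\hat T_h-T_h(Y)\|_F^2\le C(2L)^{2m}\eta^2 .$$

Our estimator of $B_h$ applies (1) to each word in Proposition 1. The first theorem holds for every fixed condition number.

**Theorem 1.** Let $K>1$ and $h\in[0:q]$.

(i) For every $\varepsilon>0$ there is $C=C(K,M,\varepsilon)$ such that $\mathcal R_h(\Theta(K))\le\varepsilon$ whenever $n\ge Cp\{\sqrt{p\wedge q}+\log q\}$.

(ii) Under the binary design, along any sequence of $(n,p,q,h)$ with $\log q=O(\sqrt p)$,

$$\mathcal R_h(\Theta(K))\to0\iff\frac n{p\sqrt{p\wedge q}}\to\infty,$$

$$\mathcal R_{\rm sub}(\Theta(K))\to0\iff\frac n{p\,(p\wedge q)}\to\infty.$$

When the total covariate effect is at most a small fixed fraction of $B_0$, we also obtain the rate.

**Theorem 2.** Let $K>1$ and $h\in[0:q]$.

(i) There is $\kappa_0=\kappa_0(M)>0$ such that $\mathcal R_h(\Theta(K,\kappa_0))\le C(K,M)\,(1\wedge\eta^2)$.

(ii) Under the binary design, for every $\kappa>0$,

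$$\mathcal R_h(\Theta(K,\kappa))\ge c(K,\kappa)\,\min\Big\{1,\ \frac pn+\frac{p^2(q\wedge n^{2/3})}{n^2}\Big\}.$$

For $\kappa\le\kappa_0$ the bounds differ by at most a factor of order $\log(eq)$. They agree up to constants when $p(q\wedge n^{2/3})\ge n\log(eq)$. The term $p/n$ is the risk for a dense graph without covariates. The second term is the cost of the covariates, and it stops growing at $q=n^{2/3}$. For $h=0$, the lower bound uses only models with a constant diagonal, as assumed by Meng et al. For $h\ge1$, its second term uses a diagonal that varies with $u_h$.

For subject-level graphs, a sparse group constraint is effective even when the coefficients are not sparse. For $b(u)=\sum_{a=0}^qu_ab_a\in\mathbb R^p$, put

$$\|b\|_{\rm sg}=\sum_{a=0}^q\big(\|b_a\|+d^{-1/2}\|b_a\|_1\big).$$

Let $\mathbb P_n$ denote the sample average. Using the column-wise loss of Liu and Luo (2015), take

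$$\tilde b_j\in\arg\min\Big\{\mathbb P_n\big[\tfrac12(b(U)^\top Z)^2-e_j^\top b(U)\big]:\ \|b\|_{\rm sg}\le6K\sqrt{d\wedge q}\Big\}.$$

Let $\hat b_j(u)$ be the projection of $\tilde b_j(u)$ onto the Euclidean ball of radius $K$. It estimates the $j$th column of $\Omega(u)$.

**Theorem 3.** Let $2\le d\le p$ and $\ell=d\log(ep/d)+\log q$. Uniformly over $\Theta_d(K)$,

$$\mathbb E\max_j\int\|\hat b_j-\Omega e_j\|^2\,d\nu\le C\sqrt{(d\wedge q)\,\ell/n}.$$

The same bound therefore holds for $\mathcal R_{\rm sub}(\Theta_d(K))$. Under the binary design,

$$\mathcal R_{\rm sub}(\Theta_d(K))\ge c\min\{1,\ d(q\wedge\sqrt n)/n\}.$$

These results lead to confidence statements. For single entries, compute $\hat b_j$ on half of the sample. Let $\tilde B_{h,jk}$ be the average over the other half of

$$U_h\big\{e_k^\top\hat b_j(U)+e_j^\top\hat b_k(U)-(\hat b_j(U)^\top Z)(\hat b_k(U)^\top Z)\big\}. \tag{2}$$

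This is a covariate-weighted form of the correction of Janková and van de Geer (2015).

**Corollary 1.**

(a) Take the binary design with $\log q=O(\sqrt p)$. Confidence sets for $B_h$ with valid coverage and Frobenius diameter $o_P(\sqrt p)$, both uniformly over $\Theta(K)$, exist at every level if and only if $n/(p\sqrt{p\wedge q})\to\infty$.

(b) If $\ell\le n$, the intervals $\tilde B_{h,jk}\pm C\alpha^{-1}\sqrt{(d\wedge q)\ell/n}$ cover all coefficients simultaneously with probability at least $1-\alpha$, uniformly over $\Theta_d(K)$.

For bounded degree, which Meng et al. also assume, the intervals in (b) have length $O(\sqrt{\log(pq)/n})$. Here $p$ may greatly exceed $n$, and every covariate may be active.

## 4 Conclusions and Discussions

With independent covariates, a well conditioned graphical regression can be learned without sparsity. The population-level graph and each covariate effect need polynomially fewer subjects than the subject-level graphs. In the gap between the two thresholds, inference on $B_h$ is possible without a consistent pilot estimator.

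Several questions remain. For large covariate effects we have the threshold for $B_h$ but not the rate. The logarithm in Theorem 2 is unresolved. We have not treated correlated covariates, an unknown covariate law or an unknown mean. Finally, our constants are large and our confidence sets are conservative. The results describe what is statistically possible, and we have not evaluated the estimators numerically.

## Supplement: Proofs

### S1 Proofs of Lemmas 1 and 2

*Lemma 1.* The support of a variable with variance one has diameter at least two, and $\mathcal U$ is a product set. So the oscillation of $x^\top X(u)y$ over $\mathcal U$ is at least $2\sum_{a\ge1}|x^\top X_ay|$. It follows that

$$\sum_{a\ge1}|x^\top X_ay|\le\|X\|_\infty\|x\|\|y\|.$$

Put $x=P^\top\xi$ and $y=Q\zeta$, with $\xi,\zeta$ independent standard Gaussian vectors, and take expectations. On the right, $\mathbb E\|x\|\,\mathbb E\|y\|\le\|P\|_F\|Q\|_F$. On the left, the singular value decomposition and Jensen's inequality give

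$$\mathbb E|\xi^\top A\zeta|=\sqrt{2/\pi}\;\mathbb E\|A\zeta\|\ge(2/\pi)\|A\|_F$$

for every matrix $A$. ∎

*Lemma 2.* If $F$ has degree at most $k$, then $\psi(\rho)=\mathsf N_\rho F(u)$ is a polynomial of degree at most $k$, and $\psi(0)+\psi'(0)=\mathcal PF(u)$. For scalar polynomials of this degree, Bernstein's inequality gives

$$|\psi(0)+\psi'(0)|\le(1+M^2k)\max_{|\rho|\le M^{-2}}|\psi(\rho)|.$$

By finite-dimensional duality, this functional is a finite combination of point evaluations with total weight at most $1+M^2k$. This proves the representation, and hence $\|\mathcal PF\|_\infty\le(1+M^2k)\|F\|_\infty$.

Apply this bound term by term to $\Omega^{-1}=K^{-1}\sum_{k\ge0}(I-\Omega/K)^k$, where $\|I-\Omega/K\|_\infty\le1-K^{-2}$. For the last claim, apply it to $\Omega^{-1}-I=\sum_{k\ge1}(I-\Omega)^k$. ∎

### S2 Proof of Proposition 1

*Part (a).* Let $f(x)=x+K^{-2}/x$ on $[K^{-1},K]$, where $0\le f'\le1-K^{-4}$. Extend $f$ by repeated reflection to a periodic function on $\mathbb R$ with the same Lipschitz constant. Define

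$$X^0=0,\qquad X^{t+1}=\mathcal P[f(X^t)]-K^{-2}(Y+I).$$

The function $\Omega$ is a fixed point of this iteration. For symmetric matrices, $\|f(A)-f(A')\|_F\le\operatorname{Lip}(f)\|A-A'\|_F$. Since $\mathcal P$ is an orthogonal projection,

$$\|X^t-\Omega\|_{(2)}\le K(1-K^{-4})^t. \tag{3}$$

We next control higher moments. For symmetric $A_a$, independent signs $\epsilon_a$ and even $r$, the noncommutative Khintchine inequality (Buchholz, 2001) states that

$$\mathbb E\operatorname{tr}\Big(\sum_a\epsilon_aA_a\Big)^r\le r^{r/2}\operatorname{tr}\Big(\sum_aA_a^2\Big)^{r/2}.$$

Each $U_a$ is dominated by $M\epsilon_a$ in the convex order. If $F$ is symmetric-valued and $F_a=\mathbb E[U_aF(U)]$, Bessel's inequality gives $\sum_aF_a^2\preceq\mathbb E F(U)^2$. Together with Jensen's inequality, these facts yield

$$\|\mathcal PF\|_{(r)}\le2M\sqrt r\,\|F\|_{(r)}. \tag{4}$$

As $f$ and $Y$ are bounded, $\|X^t\|_{(r)}\le C\sqrt r$ for all $t$ and all even $r$.

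We claim that, for every $t$, even $r$ and $\delta>0$, there is a symmetric-valued word polynomial $\Psi$ with $\|\Psi(Y)-X^t\|_{(r)}\le\delta$ on $\Theta(K)$. Moreover, its lengths and weight are bounded in terms of $(t,r,\delta,K,M)$. With (3), this proves (a).

The claim is trivial for $t=0$. Suppose it holds for $t$. Approximate $f$ uniformly by a trigonometric polynomial. Replace each $\cos(\omega x)$ and $\sin(\omega x)$ by its Taylor polynomial of degree $k-1$. At $X^t$, each replacement has $\|\cdot\|_{(r)}$-error at most

$$|\omega|^k\|X^t\|_{(kr)}^k/k!\le(C|\omega|\sqrt{kr})^k/k!,$$

which tends to zero as $k\to\infty$. So a real polynomial $Q$ of degree less than some $k$, depending only on $(r,\delta,K,M)$, satisfies

$$\|f(X^t)-Q(X^t)\|_{(r)}\le\delta/(4M\sqrt r).$$

By telescoping and Hölder's inequality,

$$\|Q(X^t)-Q(\Psi(Y))\|_{(r)}\le C_{Q,r}\|X^t-\Psi(Y)\|_{(kr)}$$

whenever the last norm is at most one. The induction hypothesis, with exponent $kr$, lets us make this at most $\delta/(4M\sqrt r)$. By (4), the word polynomial $\mathcal P[Q(\Psi(Y))]-K^{-2}(Y+I)$ is within $\delta$ of $X^{t+1}$.

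*Part (b).* Define $\Phi_1=Y$ and

$$\Phi_m=-\sum_{k=2}^m\ \sum_{\substack{m_1+\dots+m_k=m\\ m_i\ge1}}\mathcal P[\Phi_{m_1}\cdots\Phi_{m_k}].$$

Each $\Phi_m(Y)$ is affine and symmetric-valued, so each product above has degree at most $k$. By Lemma 2, $\Phi_m$ is a combination of words of length $m$ with weight at most $w_m$, where $w(t)=\sum_mw_mt^m$ solves

$$w(t)=t+\sum_{k\ge2}(1+M^2k)\,w(t)^k.$$

The analytic inverse function theorem shows that this series converges near zero. Choose $t_0>0$ with $w(t_0)\le1/2$. Then $w_m\le t_0^{-m}$.

If $\|Y\|_\infty\le t_0/4$, the series $X=\sum_m\Phi_m(Y)$ converges absolutely and $\|X\|_\infty\le1/2$. Summing the recursion gives $\sum_{k\ge1}\mathcal P[X^k]=Y$. Thus $\Omega'=I-X$ is affine, positive definite, and satisfies $\mathcal P[\Omega'^{-1}]=\mathcal P[\Omega^{-1}]$. Since $\Omega-\Omega'$ is affine,

$$0=\int\operatorname{tr}\{(\Omega-\Omega')(\Omega'^{-1}-\Omega^{-1})\}\,d\nu=\int\|\Omega^{-1/2}(\Omega-\Omega')\Omega'^{-1/2}\|_F^2\,d\nu.$$

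Hence $\Omega'=\Omega$. ∎

### S3 Proof of Proposition 2

Write $\Sigma=\Omega^{-1}$ and $D=\Sigma-I$, so that $\|D\|_\infty\le K$. For every matrix $A$,

$$\operatorname{Var}(Z^\top AZ\mid U)\le2K^2\|A\|_F^2. \tag{5}$$

The definitions of $g$ and $\eta$ give

$$|S|\le3g,\qquad p/n\le\eta^2,\qquad \sqrt g\,p/n\le2\eta,\qquad g/n\le2\eta. \tag{6}$$

Taking $c$ small ensures that all batches are nonempty. Constants in this section do not depend on $m$.

**Screening.** Put $\theta_a=\|Y_a\|_F^2$. We show that

$$\mathbb E\max_{a\notin S}\theta_a\le C\eta^2, \tag{7}$$

where an empty maximum is zero. We may assume $g<q$, in which case $p^2/g^2\le\eta^2$.

Let $\mathcal C$ be the covariance operator of $U_a(ZZ^\top-I)$. By (5),

$$\mathcal C\preceq M^2\{2K^2\,\mathrm{Id}+\mathbb E[D(U)\otimes D(U)]\}.$$

The identity acts on a space of dimension $p^2$, and the second operator in braces has trace at most $K^2p$. Therefore $\|\mathcal C\|\le Cp$ and $\operatorname{tr}\mathcal C^2\le Cp^2$.

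Let $N_0$ be the batch size in Step 1 and put $\lambda=p/N_0\le C\eta^2$. The statistic from one pair of batches has mean $\theta_a$ and variance

$$2\langle Y_a,\mathcal CY_a\rangle/N_0+\operatorname{tr}\mathcal C^2/N_0^2\le C(\theta_a\lambda+\lambda^2).$$

For $t\ge1$, Chebyshev's inequality shows that its error exceeds $\theta_a/2+t\lambda$ with probability at most $C/t$. For the median, this probability is at most $(4C/t)^{k/2}$. Set

$$\Delta=\max_{a\in[q]}\big(|\hat\theta_a-\theta_a|-\theta_a/2\big)_+.$$

Since $q\le e^{k/2}$ and $k\ge5$, we get $\mathbb P(\Delta>t\lambda)\le(4eC/t)^2$ for $t\ge 1\vee 4eC$. Hence $\mathbb E\Delta\le C'\lambda$.

By Lemma 1, one of the $g$ top-ranked indices, say $b$, has $\|Y_b\|_F\le\pi Lp/(2g)$. For $a\notin S$ we have $\hat\theta_a\le\hat\theta_b$, and so $\theta_a\le3\theta_b+4\Delta$. This proves (7).

From now on, condition on the first half of the sample, so that $S$ is fixed.

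**Bias.** Write $Y_S(v)=\sum_{a\in S}v_aY_a$ and $Y_{S^c}=Y-Y_S$. As $Y_S$ is a conditional expectation of $Y$, we have $\|Y_S\|_\infty\le L$. The estimator (1) has mean $T_h(Y_S)$.

Put $R=\sum_{a\notin S}Y_a^2$. Lemma 1, with $P=R$ and $Q=I$, gives

$$\|R\|_F^2=\sum_{a\notin S}\langle RY_a,Y_a\rangle\le\frac\pi2L\sqrt p\,\|R\|_F\max_{a\notin S}\|Y_a\|_F. \tag{8}$$

Expand each factor of $T_h(Y)$ as $Y_S+Y_{S^c}$. A term with exactly one factor $Y_{S^c}$ vanishes, because $h\in S$ and the coordinates are independent and centered. Group the terms with at least two such factors by their first and last positions $i<j$. The factors between these positions sum to $F=Y(V^{i+1})\cdots Y(V^{j-1})$.

Condition on the $S$-coordinates of $V^0,\dots,V^m$. This fixes $V_h^0$ and the factors before $i$ and after $j$. Let $A$ be the conditional mean of $Y_{S^c}(V^i)\,F\,Y_{S^c}(V^j)$. By Cauchy–Schwarz,

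$$|x^\top Ay|\le L^{j-i-1}\|R^{1/2}x\|\,\|R^{1/2}y\|\qquad\text{for all }x,y.$$

So $A=R^{1/2}A'R^{1/2}$ with $\|A'\|\le L^{j-i-1}$. Hölder's inequality for Schatten norms gives $\|A\|_F\le L^{j-i-1}\|R\|_F$. Summing over $i<j$,

$$\|T_h(Y)-T_h(Y_S)\|_F\le m^2L^{m-2}\|R\|_F.$$

By (7) and (8), the expected squared bias divided by $p$ is at most $Cm^4L^{2m-2}\eta^2$.

**Variance.** Let $N\ge n/(Cm)$ be the batch size in Step 2, and put $\langle u,v\rangle_S=\sum_{a\in S}u_av_a$. Decompose

$$\sum_{a\in S}v_a\hat Y_a^i=Y_S(v)+G^i(v)+H^i(v).$$

Here $G^i(v)$ is the batch average of $\langle U,v\rangle_S\{ZZ^\top-\Sigma(U)\}$, and $H^i(v)$ is the batch average of $\langle U,v\rangle_SD(U)-Y_S(v)$. These two parts are centered and uncorrelated, and the batches are independent. The multilinear expansion of $\hat T_h$ therefore consists of $3^m$ orthogonal terms.

Let $\mathcal L$ be any linear map from matrix-valued affine functions to a Euclidean space. By (5) and the orthonormality of the $U_a$,

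$$\mathbb E\|\mathcal LG^i\|^2\le\frac{2K^2}N\sum_{a\in S}\sum_{j,k\in[p]}\|\mathcal L(v\mapsto v_ae_je_k^\top)\|^2. \tag{9}$$

Bounding a variance by a second moment also gives

$$\mathbb E\|\mathcal LH^i\|^2\le\frac1N\,\mathbb E\|\mathcal L(v\mapsto\langle U,v\rangle_SD(U))\|^2. \tag{10}$$

Consider a term with $r$ factors of type $G$, in positions $i_1<\dots<i_r$, and $s$ factors of type $H$. Apply (9) and (10) one position at a time, using an independent copy $U^i$ at each $H$-position. The mean squared norm of the term is at most

$$\frac{(2K^2)^r}{N^{r+s}}\ \mathbb E_U\sum_{a\in S^r}\big\|\mathbb E_V[\chi_a\,w\,F_0\otimes\cdots\otimes F_r]\big\|_F^2, \tag{11}$$

where

$$\chi_a=\prod_{l=1}^rV_{a_l}^{i_l},\qquad w=V_h^0\prod_{H\text{-positions }i}\langle U^i,V^i\rangle_S.$$

The matrices $F_0,\dots,F_r$ are the products of the factors $Y_S(V^i)$ and $D(U^i)$ before, between and after the $G$-positions. The tensor product appears because the entries of $F_0e_{j_1}e_{k_1}^\top F_1\cdots e_{j_r}e_{k_r}^\top F_r$, as the indices vary, are exactly the entries of $F_0\otimes\cdots\otimes F_r$. We have

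$$\prod_{l=0}^r\|F_l\|_F^2\le p^{r+1}K^{2s}L^{2(m-r-s)},\qquad \mathbb E_U\mathbb E_Vw^2\le(3M^2g)^s.$$

For any random tensor $\Xi$, Bessel's inequality gives $\sum_a\|\mathbb E[\chi_a\Xi]\|_F^2\le\Lambda\,\mathbb E\|\Xi\|_F^2$. Here $\Lambda$ is the spectral norm of the Gram matrix $(\mathbb E\chi_a\chi_b)_{a,b\in S^r}$.

An entry of this Gram matrix vanishes if some nonzero index occurs exactly once in $(a,b)$. For fixed $a$, a nonzero entry therefore requires that $b$ take at most $\lfloor r/2\rfloor$ distinct values outside $\{0,a_1,\dots,a_r\}$. There are at most $(3g)^{\lfloor r/2\rfloor}(2r)^r$ such $b$, and each entry is at most $M^{2r}$ in absolute value. Bounding the norm by the largest absolute row sum gives

$$\Lambda\le(2M^2r)^r(3g)^{\lfloor r/2\rfloor},$$

with $\Lambda=1$ when $r=0$. The exponent $\lfloor r/2\rfloor$, in place of $r$, is the source of the threshold $p^{3/2}$. By (6), expression (11) divided by $p$ is at most

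$$L^{2(m-r-s)}\Big(\frac{Cm^2p}n\Big)^rg^{\lfloor r/2\rfloor}\Big(\frac{Cmg}n\Big)^s\le L^{2(m-r-s)}(C_1m^2\eta)^{r+s}. \tag{12}$$

Choose $c$ so that $2C_1m^2\eta\le L^2$. Since $\binom mt\le m^2\binom{m-2}{t-2}$, the terms with $r+s\ge2$ contribute at most

$$\sum_{t=2}^m\binom mtL^{2(m-t)}(2C_1m^2\eta)^t\le4C_1^2m^6(2L^2)^{m-2}\eta^2.$$

For $(r,s)=(1,0)$, the left side of (12) is at most $Cm^2L^{2m-2}\eta^2$.

It remains to treat $(r,s)=(0,1)$, with the $H$-factor in position $i$. For a fixed matrix $D_0$ with $\|D_0\|\le K$, put

$$\Gamma(v)=\mathbb E\big[V_h^0\,Y_S(V^1)\cdots Y_S(V^{i-1})\,D_0\,Y_S(V^{i+1})\cdots Y_S(V^m)\mid V^i=v\big].$$

This function depends only on the coordinates in $S$, has degree at most $m$, and is bounded in norm by $MKL^{m-1}$. By Lemma 2,

$$\big\|\mathbb E[\langle u,V^i\rangle_S\Gamma(V^i)]\big\|=\|\mathcal P\Gamma(u)\|\le CmL^{m-1}$$

uniformly in $u$ and $D_0$. Take $D_0=D(u)$ in (10). After division by $p$, this term contributes at most $Cm^3L^{2m-2}/n$.

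Adding the $2m$ terms with $r+s=1$, the higher-order terms and the squared bias gives $Cm^6(2L^2)^m\eta^2\le C'(2L)^{2m}\eta^2$. ∎

### S4 Proofs of Theorem 1(i) and Theorem 2(i)

*Theorem 1(i).* Take $\Phi=\sum_Tc_TT$ from Proposition 1(a), with accuracy $\sqrt\varepsilon/2$, and put $\hat B_h=\sum_Tc_T\hat T_h$. The word of length zero needs no estimation. By Bessel's inequality, the $h$th coefficient of $\Phi(Y)$ is within $\sqrt{p\varepsilon}/2$ of $B_h$ in Frobenius norm. Lemma 2, Proposition 2 and Minkowski's inequality give

$$\big(p^{-1}\mathbb E\|\hat B_h-B_h\|_F^2\big)^{1/2}\le\sqrt\varepsilon/2+C_\varepsilon\eta\qquad\text{for }\eta\le c_\varepsilon.$$

If $n\ge Cp\{\sqrt{p\wedge q}+\log q\}$ with $C\ge1$, then $\eta^2\le C^{-1}+C^{-4/3}$. It suffices to take $C$ large. ∎

*Theorem 2(i).* The zero estimator suffices unless $\eta$ is below a small constant, so assume that it is.

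Put $L=t_0/4$. By Lemma 2, there is $\delta_0=\delta_0(M)\in(0,1/2]$ such that $\|\Omega-I\|_\infty\le\delta_0$ implies $\|Y\|_\infty\le L$. Suppose first that $\|\Omega-I\|_\infty\le\delta_0$. Truncate the series in Proposition 1(b) at $m_*=\lceil\log(1/\eta)\rceil$, and estimate each word by (1). Since $\eta$ is small, $m_*^2\eta\le c$. The square root of the risk is then at most

$$\sum_{m>m_*}4^{-m}+C\eta\sum_{m\le m_*}t_0^{-m}(2L)^m\le C'\eta.$$

Now put $\kappa_0=\delta_0/7$ and let $\Omega\in\Theta(K,\kappa_0)$. Let $\bar\Sigma$ be the average of $ZZ^\top$ over a separate third of the sample. The vector $B_0^{1/2}Z$ is sub-Gaussian with an absolute constant, and its covariance is within $2\kappa_0$ of $I$. As $p/n\le\eta^2$ is small, the standard sample covariance bound (Vershynin, 2018, Section 4.6) gives

$$\|B_0^{1/2}\bar\Sigma B_0^{1/2}-I\|\le3\kappa_0$$

with probability at least $1-2e^{-cn}$.

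On this event, $\|\bar\Sigma^{-1}\|\le2K$. The remaining responses, multiplied by $\bar\Sigma^{-1/2}$, have the affine precision matrix $\bar\Sigma^{1/2}\Omega(u)\bar\Sigma^{1/2}$, which is within $7\kappa_0=\delta_0$ of $I$. Apply the preceding estimator and transform back. Then project onto the Frobenius ball of radius $K\sqrt p$, which contains $B_h$. The exceptional event adds at most $Ce^{-cn}\le C'\eta^2$ to the risk. ∎

### S5 Proof of Theorem 3

*Upper bound.* The argument is of the slow-rate type introduced by Greenshtein and Ritov (2004). Put $b_j^*=\Omega e_j$ and $r_0=6K\sqrt{d\wedge q}$.

The vectors $B_ae_j$ share a support of size at most $d$. Apply Lemma 1 with $P$ the projection onto that support and $Q=e_j$. This gives $\sum_{a\ge1}\|B_ae_j\|\le\pi K\sqrt d/2$. Parseval's identity and Cauchy–Schwarz bound the same sum by $K\sqrt q$. Hence $\|b_j^*\|_{\rm sg}\le r_0$.

Put $\delta_j=\tilde b_j-b_j^*$ and $\xi_j=e_j-Z\,b_j^*(U)^\top Z$. Then $\|\delta_j\|_{\rm sg}\le2r_0$, and optimality gives

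$$\tfrac12\,\mathbb P_n(\delta_j(U)^\top Z)^2\le\mathbb P_n[\delta_j(U)^\top\xi_j]. \tag{13}$$

We may assume $\ell\le n$, since the loss is at most $4K^2$. For vectors $x,y$, separating the $d$ largest entries of $y$ shows that

$$x^\top y\le(\|x\|+d^{-1/2}\|x\|_1)\max_{|J|=d}\|y_J\|.$$

Also, $\mathbb E[\xi_j\mid U]=0$, and the one-dimensional marginals of $\xi_j$ are uniformly sub-exponential. Apply Bernstein's inequality with a union bound over $j$, $a$, $J$ and a $1/2$-net of the unit sphere of $\mathbb R^J$. There are at most $e^{C\ell}$ choices, so

$$\mathbb E\max_j\sup_{\|\delta\|_{\rm sg}\le2r_0}\mathbb P_n[\delta(U)^\top\xi_j]\le Cr_0\sqrt{\ell/n}. \tag{14}$$

The same bound holds with $\xi_j$ replaced by $Z$ times an independent sign.

Let $\varphi(t)=t^2\wedge1$, which is 2-Lipschitz, and let $\mathbb P$ denote expectation over a new observation. Symmetrization and contraction give

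$$\mathbb E\sup_{\|\delta\|_{\rm sg}\le2r_0}(\mathbb P-\mathbb P_n)\,\varphi(\delta(U)^\top Z)\le Cr_0\sqrt{\ell/n}.$$

With (13) and (14), this yields $\mathbb E\max_j\mathbb P\varphi(\delta_j(U)^\top Z)\le Cr_0\sqrt{\ell/n}$.

Given $U=u$, the new variable $\delta_j(u)^\top Z$ is centered Gaussian with variance at least $\|\delta_j(u)\|^2/K$. So the conditional mean of $\varphi$ is at least $c(\|\delta_j(u)\|^2\wedge1)$. Finally, $\|\hat b_j(u)-b_j^*(u)\|^2\le\|\delta_j(u)\|^2\wedge4K^2$. This proves the upper bound.

*Lower bound.* Put

$$m=\lfloor d/2\rfloor,\qquad g=q\wedge\lfloor\sqrt n\rfloor,\qquad \tau^2=c_1\min\{1/n,\ 1/(gm)\}.$$

Form $\lfloor p/(2m)\rfloor$ independent blocks of responses, and let any remaining responses be standard Gaussian. On each block, use the precision matrix

$$\begin{pmatrix}I&\tau A(u)\\ \tau A(u)^\top&I\end{pmatrix},\qquad A(u)=\sum_{a=1}^gu_aA_a,$$

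where the $A_a$ are $m\times m$ matrices of independent signs, drawn afresh for each block.

Hoeffding's inequality, with a union bound over $u$ and two sphere nets, shows that $\max_u\|A(u)\|\le C\sqrt{g(g+m)}$ with probability at least $0.9$. Call such a block admissible, and replace every inadmissible block by the identity. Then $\|\Omega-I\|_\infty\le C\sqrt{c_1}$. For small $c_1$, the model lies in $\Theta_d(K)\cap\Theta(K,\kappa)$.

Fix one sign. With probability at least $0.8$ over the others, both of its values make its block admissible. The two resulting laws of the sample have Kullback–Leibler divergence at most $Cn\tau^2\le Cc_1$, and hence total variation distance at most $1/2$. Any estimator of the corresponding coefficient therefore has Bayes squared error at least $c\tau^2$.

There are at least $pgm/4$ signs. By Bessel's inequality, $p\|\hat\Omega-\Omega\|_{(2)}^2$ is at least the sum of squared errors of the coefficients of $\mathcal P\hat\Omega$. The risk is thus at least $cgm\tau^2$, as claimed. ∎

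Taking $d=p$ and using only the covariate $u_h$, with $h=0$ allowed, the same argument gives

$$\mathcal R_h(\Theta(K,\kappa))\ge c\,(1\wedge p/n). \tag{15}$$

### S6 Proof of Theorem 2(ii)

For $t\ge0$ and an $m\times m$ matrix $A$, define

$$\Omega_t(A)=\begin{pmatrix}(1+t)I&\sqrt{t/m}\,A\\ \sqrt{t/m}\,A^\top&(1+t)I\end{pmatrix}.$$

The diagonal shift $t$ offsets the effect of a Gaussian matrix $A$ on the average covariance. This choice is suggested by the additivity of the $R$-transform in free probability, although the proof uses only Gaussian moments.

Let $m\ge2$, and let $W_1,\dots,W_g$ be independent standard Gaussian $m\times m$ matrices. Put $W(u)=g^{-1/2}\sum_{a=1}^gu_aW_a$, and define the convex set

$$\mathcal G=\Big\{\max_{u\in\{-1,1\}^g}\|W(u)\|\le4\sqrt{m+g},\quad\sum_a\|W_a\|_F^2\le5gm^2\Big\}.$$

The usual Gaussian norm and chi-squared tail bounds give $\mathbb P(\mathcal G^c)\le2^ge^{-2(m+g)}+e^{-gm^2}\le e^{-m}$. Our prior is the law of $W$ conditioned on $\mathcal G$.

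**Lemma 3.** There are absolute constants $c_0,C$ with the following property. Suppose $\rho(1+g/m)\le c_0$. Fix $\rho_1,\dots,\rho_n\in[0,\rho]$ and a sign matrix $\mathbf U\in\{-1,1\}^{n\times g}$ with rows $u^{(i)}$. Let $\bar P$ be the prior mixture of $\bigotimes_iN(0,\Omega_{\rho_i}(W(u^{(i)}))^{-1})$. Then

$$\mathrm{KL}\big(\bar P\,\|\,N(0,I)^{\otimes n}\big)\le Cn\rho+C\rho^2\|\mathbf U\|^4/g.$$

*Proof.* Let $W,W'$ be independent draws from the prior. Write $A_i=W(u^{(i)})$, $A_i'=W'(u^{(i)})$ and $\phi_t(A)=\log\det\Omega_t(A)$. The key identity is

$$\Omega_t(A)+\Omega_t(A')-I=\Omega_{2t}\big((A+A')/\sqrt2\big).$$

Gaussian integration therefore gives $\mathrm{KL}\le\log(1+\chi^2)=\log\mathbb Ee^H$, where

$$H=\frac12\sum_{i=1}^n\Big\{\phi_{\rho_i}(A_i)+\phi_{\rho_i}(A_i')-\phi_{2\rho_i}\Big(\frac{A_i+A_i'}{\sqrt2}\Big)\Big\}.$$

Each term $\phi_t(A)$ here has $t\le2\rho$. Its argument is a standard Gaussian matrix conditioned on the event $\mathcal E=\{W,W'\in\mathcal G\}$, whose complement has probability at most $2e^{-m}$. On $\mathcal E$ we have $\|A\|^2\le32(m+g)$. Put $s=t/(1+t)^2$. For small $c_0$ we have $s\|A\|^2/m\le1/2$, so all the matrices are positive definite and

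$$\phi_t(A)=2m\log(1+t)-\sum_{k\ge1}\frac{s^k}k\operatorname{tr}(A^\top A/m)^k. \tag{16}$$

*The mean of $H$.* Let $\mathrm{Cat}_k$ be the Catalan numbers. Their generating function at $s$ equals $1+t$. Differentiating in $t$ then verifies that

$$2\log(1+t)-\sum_{k\ge1}\mathrm{Cat}_k\,s^k/k=t. \tag{17}$$

Let $\mu_k(m)=\mathbb E\operatorname{tr}(A^\top A/m)^k$ without conditioning. By Wick's formula, $m^k\mu_k(m)$ is a polynomial in $m$ with nonnegative coefficients and leading term $\mathrm{Cat}_k\,m^{k+1}$. So $\mu_k(m)-m\,\mathrm{Cat}_k$ is nonnegative and nonincreasing in $m$. For $k\le m$, the Gaussian bound $(\mathbb E\|A\|^r)^{1/r}\le C(\sqrt m+\sqrt r)$, applied in dimension $k$, gives

$$0\le\mu_k(m)-m\,\mathrm{Cat}_k\le\mu_k(k)\le C^k.$$

For the same $k$, the variable $\operatorname{tr}(A^\top A/m)^k$ has $L^2$ norm at most $mC^k$. By Cauchy–Schwarz, conditioning on $\mathcal E$ changes its mean by at most $3me^{-m/2}C^k\le 3C^k$.

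On $\mathcal E$, the terms of (16) with $k>m$ sum to at most $2^{1-m}s\operatorname{tr}(A^\top A/m)$. This has conditional mean $O(s)$. Likewise, $m\sum_{k>m}\mathrm{Cat}_k\,s^k=O(s)$, since $\mathrm{Cat}_k\le4^k$.

For small $c_0$, all these errors sum to $O(s)$. By (16) and (17), $\mathbb E[\phi_t(A)\mid\mathcal E]=mt+O(t)$. The terms $mt$ cancel in $H$, and so $\mathbb EH\le Cn\rho$.

*The fluctuation of $H$.* We have

$$\nabla\phi_t(A)=-\frac{2s}mA\,(I-sA^\top A/m)^{-1},\qquad\text{so}\qquad\|\nabla\phi_t(A)\|_F\le4t\|A\|_F/m.$$

The linear map $W\mapsto(A_i)_{i\le n}$ has norm $\|\mathbf U\|/\sqrt g$. Hence, on $\mathcal G\times\mathcal G$,

$$\|\nabla H\|^2\le C\,\frac{\|\mathbf U\|^2}g\,\frac{\rho^2}{m^2}\sum_i\big(\|A_i\|_F^2+\|A_i'\|_F^2\big)\le C'\,\frac{\rho^2\|\mathbf U\|^4}g.$$

A standard Gaussian vector conditioned on a convex set is a 1-Lipschitz image of a standard Gaussian vector (Caffarelli, 2000). Gaussian concentration therefore gives $\log\mathbb Ee^H\le\mathbb EH+\frac12\sup\|\nabla H\|^2$. This proves the lemma. ∎

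We now prove the lower bound. Put $\bar q=q\wedge n^{2/3}$. By (15), we may assume $p\le n$ and $p\bar q\ge6n$. Then $\bar q\ge6$ and $p\ge6n^{1/3}$. Set

$$m=\lfloor p/3\rfloor,\qquad g=\lfloor\bar q\rfloor-1,\qquad\rho=c_1\min\{1,\ m\sqrt g/n\}.$$

These choices satisfy $m\ge2$, $g\ge\bar q/2$, $\sqrt g\le m$ and $\rho(1+g/m)\le2c_1$.

Let $W(u)$ use $g$ covariates other than $u_h$. If $h=0$, put $\gamma=1$. Otherwise put $\gamma=1-\delta(1+u_h)/2$, where $\delta=\delta(K,\kappa)>0$ is small. For $O\in\mathbb R^{2m\times m}$ with orthonormal columns, give $(x,y)\in\mathbb R^m\times\mathbb R^{2m}$ the precision matrix

$$\Omega(u)=\begin{pmatrix}(\gamma^{-1}+\rho)I&\sqrt{\rho/m}\,W(u)O^\top\\ \sqrt{\rho/m}\,OW(u)^\top&I+\gamma\rho\,OO^\top\end{pmatrix}.$$

Let any remaining responses be independent standard Gaussians. Every function of the binary variable $u_h$ is affine, so $\Omega$ is affine. For $W\in\mathcal G$, we have $\|\Omega-I\|_\infty\le2\delta+C\sqrt{c_1}$. Thus $\Omega\in\Theta(K,\kappa)$ when $\delta$ and $c_1$ are small.

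The vector $(x/\sqrt\gamma,\ O^\top y)$ has precision matrix $\Omega_{\gamma\rho}(W(u))$, and the rest of $y$ is independent standard Gaussian. Let $Q$ be the law of the sample under which $(x/\sqrt\gamma,y)$ is standard Gaussian given $U$. It does not depend on $O$. Let $\bar P_O$ be the law of the sample after mixing over $W$. Apply Lemma 3 conditionally on the covariates. Since $g\le n$, we have $\mathbb E\|\mathbf U\|^4\le Cn^2$, and so

$$\mathrm{KL}(\bar P_O\|Q)\le C(n\rho+n^2\rho^2/g)\le Cc_1(m\sqrt g+m^2)\le C'c_1m^2.$$

There are at least $\max(4,e^{cm^2})$ projections $OO^\top$ of rank $m$ in $\mathbb R^{2m}$ whose pairwise squared Frobenius distances are at least $cm$ (Pajor, 1998). For small $c_1$, Fano's inequality shows that every test among them errs with average probability at least $1/4$.

The $yy$ block of $B_h$ equals $I+\rho OO^\top$ if $h=0$, and $-\delta\rho OO^\top/2$ otherwise. It does not depend on $W$. Consequently,

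$$\mathcal R_h(\Theta(K,\kappa))\ge c\,\delta^2\rho^2m/p\ge c'\min\{1,\ p^2\bar q/n^2\}.$$

Together with (15), this proves Theorem 2(ii). ∎

### S7 Proofs of Theorem 1(ii) and Corollary 1

*Theorem 1(ii).* If $\log q=O(\sqrt p)$, then $\log q=O(\sqrt{p\wedge q})$. Sufficiency follows from Theorem 1(i), and from Theorem 3 with $d=p$.

For necessity, suppose that $n\le Ap\sqrt{p\wedge q}$ along a subsequence, with $A\ge1$. Then $p^2(q\wedge n^{2/3})/n^2\ge A^{-2}$, and Theorem 2(ii) keeps $\mathcal R_h$ away from zero. Similarly, $n\le Ap(p\wedge q)$ implies $p(q\wedge\sqrt n)/n\ge A^{-1}$, and Theorem 3 keeps $\mathcal R_{\rm sub}$ away from zero. ∎

*Corollary 1(a).* If an estimator has maximal risk $r_n\to0$, the Frobenius ball of radius $\sqrt{pr_n/\alpha}$ around it has coverage at least $1-\alpha$, by Markov's inequality.

Conversely, choose a point of a level $1-\alpha$ set with diameter $o_P(\sqrt p)$, or zero if the set is empty. Project it onto the Frobenius ball of radius $K\sqrt p$. This estimator has maximal risk at most $4K^2\alpha+o(1)$. As $\alpha$ is arbitrary, $\mathcal R_h\to0$. Both directions now follow from Theorem 1(ii).

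*Corollary 1(b).* Given the first half of the sample and $U=u$, the expression in braces in (2) has mean

$$\Omega(u)_{jk}-\{\hat b_j(u)-b_j^*(u)\}^\top\Omega(u)^{-1}\{\hat b_k(u)-b_k^*(u)\}.$$

Since $\mathbb E[U_h\Omega(U)]=B_h$, every conditional bias is at most $MK\max_j\int\|\hat b_j-b_j^*\|^2d\nu$. The summands in (2) are uniformly sub-exponential, because $\|\hat b_j(u)\|\le K$. By Bernstein's inequality, the largest stochastic error has mean at most $C\sqrt{\ell/n}$. Theorem 3 and Markov's inequality complete the proof. ∎
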